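\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[sc]{titlesec}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}

\title{\textsc{Inverse eigenvalue superposition for Toeplitz matrix-sequences: prescribing the phase and the perfect grid}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a continuous even symbol $f$ increases on $[0,\pi]$, the eigenvalues of $T_n(f)$ are the samples of $f$ on a certain grid, called perfect. Under mild smoothness its inner points are $\pi jh-h\,\eta_f(\pi jh)+o(h)$, where $h=\frac1{n+1}$ and $\eta_f$ is the phase of $f$. For a matrix-order dependent symbol $f_0+hf_1+h^2f_2+\cdots$, each superposed term moves the grid further. We ask which grids can be produced in this way, and by which symbols.

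We prove that $\om\in C^2[0,\pi]$ is the phase of a continuous even symbol with positive, locally Lipschitz derivative on $(0,\pi)$ if and only if $\om(0)<\frac\pi2$ and $\om(\pi)>-\frac\pi2$. The symbol is unique up to an affine change of its values. The phase map is a bijection from the normalized smooth symmetric simple-loop symbols onto all smooth odd periodic functions. Every grid that deviates from the uniform one by a complete expansion in $h$, with smooth odd periodic coefficients, is for all large $n$ exactly the perfect grid of a normalized matrix-order dependent symbol, whose expansion is unique. In the smooth simple-loop case, the symbol is recovered from its phase by minimizing a convex entropy functional, and the recovery is stable in $L^1$ with an absolute constant.

\medskip\noindent\textbf{MSC Classes}: Primary 15B05, 15A29, 47B35. Secondary 15A18, 45G05, 65F18.
\end{abstract}

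\section{Introduction and Preliminaries}

Subsection \ref{ss:pre} fixes the symbol classes and defines the grid and the phase. Subsection \ref{ss:lit} poses the problem and reviews earlier work. The results are stated in Section \ref{s:main} and proved in Section \ref{s:proof}. Section \ref{s:ex} contains examples and a reconstruction procedure, and Section \ref{s:end} lists what remains open.

\subsection{Preliminaries}\label{ss:pre}

All symbols are real, even and $2\pi$-periodic. We write $T_n(f)=[\hat f_{i-j}]_{i,j=1}^n$, order its eigenvalues $\lambda_j(T_n(f))$ increasingly, and put $h=\frac1{n+1}$ and $d_{j,n}=\pi jh$. For a noninteger $r>0$ or $r=\infty$, let $C^r_e$ and $C^r_o$ be the spaces of real even and odd $2\pi$-periodic functions of H\"older class $C^r$. The symbol $O(h^\infty)$ means $O(h^\ell)$ for every $\ell$.

\begin{definition}
The class $\cM$ consists of the continuous symbols with $f(0)=0$ and $f(\pi)=1$ whose derivative is positive and locally Lipschitz on $(0,\pi)$. For $r>2$, the class $\cS^r$ consists of the $f\in\cM$ for which $v_f:=\log(f'/\sin)$ extends to an element of $C^r_e$.
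\end{definition}

Thus $\cS^\infty$ is the set of smooth symmetric simple-loop symbols with range $[0,1]$. The class $\cM$ also contains, after scaling, every $(2-2\cos\si)^q$ with $q>0$. For $f\in\cM$ the eigenvalues lie in $(0,1)$, so the relation
\[
\lambda_j(T_n(f))=f(s_{j,n}(f)),\qquad 0<s_{j,n}(f)<\pi,
\]
defines a grid. Following \cite{Ek} we call it the \emph{perfect grid} of $f$. It does not change when $f$ is replaced by $cf+c'$ with $c>0$, which is the reason for the normalization.

For a symbol $g$, and for a function $B(\si,s)$ that is even and periodic in $\si$, put
\begin{equation}\label{eq:bC}
b_g(\si,s):=\frac{g(\si)-g(s)}{2(\cos s-\cos\si)},\qquad
\cC B(s):=\frac{\sin s}{\pi}\int_0^\pi\frac{B(\si,s)-B(s,s)}{\cos\si-\cos s}\dd\si .
\end{equation}
Equivalently,
\begin{equation}\label{eq:conj}
\cC B(s)=\frac1{2\pi}\int_{-\pi}^{\pi}\big(B(s-t,s)-B(s,s)\big)\cot\frac t2\dd t
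\end{equation}
is the conjugate function of $B(\cdot,s)$ evaluated at $s$. In particular $\cC$ sends $\cos k\si$ to $\sin ks$. The \emph{phase} of $f\in\cM$ and its derivative in the direction $g$ are
\[
\eta_f:=\cC\log b_f,\qquad \psi_f[g]:=\cC(b_g/b_f).
\]
These are the functions $\eta_f$ and $\psi$ of \cite{BS}. The integral in \cite[(2.2)]{BS} is printed with the opposite sign. Ours agrees with the Kac--Murdock--Szeg\H o example of that paper and is confirmed by Lemma \ref{l:direct}.

We use the standard approximation theorems of Jackson, Bernstein and Nikolskii, and Privalov's theorem on conjugate functions; see e.g.\ \cite{Zy}. Fix a smooth even cutoff $\chi$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$, and let $V_m$ be the Fourier multiplier $\chi(k/m)$. It is the convolution with an approximate identity, and $\|u-V_mu\|_\infty\le Cm^{-r}\|u\|_{C^r}$. Conversely, for noninteger $r$, uniform approximability at the rate $m^{-r}$ by trigonometric polynomials of degree $m$ bounds the $C^r$ norm.

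\subsection{The Problem and the Literature}\label{ss:lit}

For smooth simple-loop symbols the perfect grid solves
\[
(n+1)s+\eta_f(s)=\pi j
\]
up to a small error \cite{BGM10,DIK,BBGM15,BGM17}. This gives an expansion of the grid in powers of $h$, which is the basis of the matrix-less algorithms in \cite{Ek,BES}. Degenerate symbols are more delicate near the ends of the spectrum \cite{BBGM18}. For the symbols $(2-2\cos\si)^q$ with $0<q<1$, the phase equation was recently established for all $j$ in \cite{Ws}.

Bogoya and Serra-Capizzano \cite{BS} let the symbol depend on the matrix order, in the spirit of the momentary symbols of \cite{BEFS}. They showed that superposing $hg$ on $f$ changes the phase by $h\psi_f[g]+O(h^2)$, and so changes the second coefficient of the grid. This direction was continued in \cite{BGS,BBG}.

All these papers start from the symbol. The formula of \cite{BS} suggests that the superposed terms can be used as controls, and this leads to our question:
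\begin{quote}
\emph{Can $f_0,f_1,f_2,\dots$ be chosen so that the perfect grid of $f_0+hf_1+h^2f_2+\cdots$ is a prescribed grid? Does the grid determine them?}
\end{quote}
The leading order is the difficult one, since it requires the global inversion of the nonlinear, nonlocal map $f\mapsto\eta_f$. We have not found in the literature a description of the range of this map, or a proof that it is injective.

The closest results we know concern the continuous analogue of $\eta_f$, which is the phase shift of a symmetric L\'evy process killed on leaving a half-line \cite{Kw}. Kwa\'snicki, Ma\l ecki and Ryznar \cite[Propositions 4.1--4.3]{KMR} show that this phase shift is monotone in the logarithmic derivative of the derivative of the symbol, and they bound it by that quantity. Our formula \eqref{eq:line} is the counterpart of their (4.2). Our main estimate \eqref{eq:bound} goes in the opposite direction, since it bounds the symbol by the phase.

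Two other inverse problems are related but different. Landau \cite{La} prescribes the eigenvalues of one symmetric Toeplitz matrix, whereas here both the eigenvalues and the symbol are unknown and only the grid linking them is given. For half-line Schr\"odinger operators, recovering the potential from the phase shift is classical; see \cite{Ko} for a bijection theorem. We do not use that theory. Our tools are touching functions, Bernstein's method of differentiating an equation, and vanishing viscosity, all familiar from elliptic equations.

\section{Main results}\label{s:main}

By Lemma \ref{l:direct} below, every $f\in\cM$ satisfies
\begin{equation}\label{eq:bulk}
s_{j,n}(f)=d_{j,n}-h\,\eta_f(d_{j,n})+o(h),
\end{equation}
uniformly for $d_{j,n}$ in compact subsets of $(0,\pi)$. Prescribing the phase is therefore the same as prescribing the inner part of the grid up to $o(h)$.

\begin{theorem}\label{t:range}
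\textup{(i)} If $f,g\in\cM$ and $\eta_f\le\eta_g$ on $(0,\pi)$, then $f\le g$. In particular, the phase determines the symbol in $\cM$.

\textup{(ii)} A function $\om\in C^2[0,\pi]$ is the phase of some $f\in\cM$ if and only if
\begin{equation}\label{eq:cond}
\om(0)<\frac\pi2\qquad\text{and}\qquad\om(\pi)>-\frac\pi2 .
\end{equation}

\textup{(iii)} In that case, with $\Gamma(s):=\frac\pi2-s-\om(s)+\sin s\,\big((1+\om'(s))\sin s\big)'$,
\begin{equation}\label{eq:bound}
\frac4\pi\min_{[0,\pi]}\Gamma\le\frac{(f'(s)\sin s)'}{f'(s)}\le\frac4\pi\max_{[0,\pi]}\Gamma\qquad\text{for a.e. }s\in(0,\pi).
\end{equation}
Moreover, as $s\to0^+$, $f'(s)\sim c_0s^{\kappa_0-1}$ and $f'(\pi-s)\sim c_\pi s^{\kappa_\pi-1}$, where $c_0,c_\pi>0$ and
\[
\kappa_0=2-\frac4\pi\om(0),\qquad\kappa_\pi=2+\frac4\pi\om(\pi).
\]
\end{theorem}

So the size and the oscillation of $\om$ inside the interval are unrestricted. The constant $\frac4\pi$ in \eqref{eq:bound} is sharp: for $\om=0$ the middle term is $2\cos s$ and the bounds are $\pm2$.

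\begin{theorem}\label{t:smooth}
\textup{(i)} For every noninteger $r>2$, and for $r=\infty$, the map $f\mapsto\eta_f$ is a bijection from $\cS^r$ onto $C^r_o$.

\textup{(ii)} For every $f\in\cS^\infty$, the map $g\mapsto\psi_f[g]$ is a bijection from $X:=\{g\in C^\infty_e:g(0)=g(\pi)=0\}$ onto $C^\infty_o$.
\end{theorem}

We now pass to all orders. A sequence $F_n\in\cS^\infty$, defined for large $n$, is a \emph{regular momentary symbol} if there are $f_0\in\cS^\infty$ and $f_1,f_2,\ldots\in X$ such that, for every $\ell$ and in every $C^m$ norm,
\[
F_n=f_0+f_1h+\dots+f_{\ell-1}h^{\ell-1}+O(h^\ell).
\]
An array $\{\xi_{j,n}\}_{1\le j\le n}$ is a \emph{regular grid} if there are $\rho_1,\rho_2,\ldots\in C^\infty_o$ such that, for every $\ell$ and uniformly in $j$,
\[
\xi_{j,n}=d_{j,n}+\rho_1(d_{j,n})h+\dots+\rho_\ell(d_{j,n})h^\ell+O(h^{\ell+1}).
\]

\begin{theorem}\label{t:grid}
\textup{(i)} If $\{F_n\}$ is a regular momentary symbol, then $\{s_{j,n}(F_n)\}$ is a regular grid. For each $\ell$, the coefficients $(\rho_1,\dots,\rho_\ell)$ depend only on $(f_0,\dots,f_{\ell-1})$, and this correspondence is a bijection from $\cS^\infty\times X^{\ell-1}$ onto $(C^\infty_o)^\ell$. For instance
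\[
\rho_1=-\eta_{f_0},\qquad\rho_2=\eta_{f_0}\eta_{f_0}'-\psi_{f_0}[f_1].
\]

\textup{(ii)} For every regular grid $\{\xi_{j,n}\}$ there is a regular momentary symbol such that, for all large $n$,
\[
\lambda_j(T_n(F_n))=F_n(\xi_{j,n}),\qquad j=1,\dots,n .
\]
Its coefficients $f_k$ are determined by the grid.
\end{theorem}

The last result identifies the symbol with a given phase. For $\om\in C^\infty_o$, and for $g\in C^\infty_e$ nondecreasing on $[0,\pi]$ with $g(0)=0$ and $g(\pi)=1$, consider the convex functional
\[
J_\om(g):=\int_0^\pi\!\!\int_0^\pi b_g\log b_g\dd\si\dd s-\pi\int_0^\pi\frac{g(s)\,\om(s)}{\sin s}\dd s .
\]

\begin{theorem}\label{t:entropy}
Let $f\in\cS^\infty$ and $\om=\eta_f$. For every $g$ as above,
\begin{equation}\label{eq:KL}
J_\om(g)-J_\om(f)=\int_0^\pi\!\!\int_0^\pi b_g\log\frac{b_g}{b_f}\dd\si\dd s\ \ge\ \frac18\|g-f\|^2_{L^1(0,\pi)} .
\end{equation}
Hence $f$ is the unique minimizer of $J_\om$. For all $f,g\in\cS^\infty$,
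\begin{equation}\label{eq:stab}
\|f-g\|_{L^1(0,\pi)}\le4\pi\sup_{0<s<\pi}\frac{|\eta_f(s)-\eta_g(s)|}{\sin s}.
\end{equation}
\end{theorem}

\section{Proof of the main results}\label{s:proof}

We first recall how the phase governs the grid. Then a change of variable makes the equation $\eta_f=\om$ translation invariant on the real line. Applying $1-\partial^2$ to it produces an equation with a maximum principle (Lemma \ref{l:key}), and this gives existence. Smoothness up to $0$ and $\pi$ is obtained afterwards, by polynomial approximation.

\subsection{The direct problem}

The next lemma is a version of the simple-loop method \cite{BBGM15,BGM17}, and we claim no novelty for it. We include a proof because we need the class $\cM$ and uniformity in the symbol.

\begin{lemma}\label{l:direct}
Every $f\in\cM$ satisfies \eqref{eq:bulk}. If $f\in\cS^\infty$, then $s_{j,n}=s_{j,n}(f)$ satisfies
\begin{equation}\label{eq:direct}
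(n+1)s_{j,n}+\eta_f(s_{j,n})=\pi j+O(h^\infty),
\end{equation}
uniformly in $j$ and for $v_f$ in bounded subsets of $C^\infty_e$.
\end{lemma}

\begin{proof}
Fix $s\in(0,\pi)$ and write $m=n+1$, $b=b_f(\cdot,s)$, $z=\e^{\ii\si}$. The weight $b$ is continuous and positive. Among the polynomials of degree at most $m$ that equal $1$ at the origin, let $\Theta_m$ have the least norm in $L^2(b\dd\si)$. It has real coefficients, is orthogonal to $z,\dots,z^m$, and has no zeros in the closed unit disk \cite[Ch.~XI]{Sz}. Hence $\Theta_m$ and $\Theta_m^*(z)=z^m\Theta_m(1/z)$ form a basis of the polynomials of degree at most $m$ orthogonal to $z,\dots,z^n$. Since
\[
f(\si)-f(s)=-z^{-1}(z-\e^{\ii s})(z-\e^{-\ii s})\,b(\si),
\]
the kernel of $T_n(f)-f(s)I$ is isomorphic to the space of linear combinations of $\Theta_m$ and $\Theta_m^*$ that vanish at $\e^{\pm\ii s}$. This space has dimension at most one. It is nontrivial exactly when the Blaschke product $\Theta^*_m/\Theta_m$ is real at $\e^{\ii s}$.

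The argument of this product increases strictly from $0$ to $m\pi$ along the upper half circle. Its value at $\e^{\ii s}$ is the continuous function
\[
G(s):=ms-2\operatorname{Im}\log\Theta_m(\e^{\ii s}).
\]
So the eigenvalues are simple, and $f(s)$ is one of them if and only if $G(s)\in\{\pi,\dots,n\pi\}$. Along the segment joining $f$ to $(1-\cos)/2$ in $\cM$, the integer $G(s_{j,n})/\pi$ varies continuously, and at the end it equals $j$. Thus $s_{j,n}$ is the only solution of $G(s)=\pi j$.

Let $\Theta(z)=\exp\big(-\sum_{k\ge1}(\log b)^\wedge_k\,z^k\big)$. Then $\Theta^{\pm1}$ are bounded in the disk, $|\Theta|^2b$ is constant on the circle, and $-2\operatorname{Im}\log\Theta(\e^{\ii s})=\eta_f(s)$. In $L^2(b\dd\si)$, every polynomial with $P(0)=1$ satisfies $\|P\|^2=\|\Theta\|^2+\|P-\Theta\|^2$. Therefore $\|\Theta_m-\Theta\|\le\|V_m\Theta-\Theta\|$, and the Cauchy--Schwarz inequality gives
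\begin{equation}\label{eq:Theta}
\max_{|z|\le1}|\Theta_m-V_m\Theta|\le C\sqrt m\,\|\Theta-V_m\Theta\|_{L^2}.
\end{equation}
If $f\in\cS^\infty$, then $\Theta$ is bounded in $C^\infty$ of the circle, with the stated uniformity. So $\Theta_m-\Theta=O(m^{-\infty})$ on the closed disk, and \eqref{eq:direct} follows.

Now let $f\in\cM$ and let $s$ range over a compact subset of $(0,\pi)$. Uniformly in $s$, the function $\log b$ is continuous, of bounded variation, and Lipschitz near $s$. The first two properties make its $L^2$ modulus of continuity $o(\sqrt t)$. The same holds for $\Theta$, because the Riesz projection is an $L^2$ contraction and $\exp$ is Lipschitz on vertical strips. By Jackson's theorem, the right side of \eqref{eq:Theta} tends to zero.

By the third property and Privalov's theorem, $\Theta$ has a uniform modulus of continuity in a closed sector around the radius $[0,\e^{\ii s}]$. So $V_m\Theta$, and with it $\Theta_m$, tends to $\Theta$ uniformly on that radius. Hence $G(s)-ms\to\eta_f(s)$ locally uniformly, and the intermediate value theorem gives \eqref{eq:bulk}.
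\end{proof}

\subsection{The equation on the real line}

Put $a=\log\tan(s/2)\in\R$ and $F(a)=f(s)$. Then $\sin s=1/\cosh a$, $\cos s=-\tanh a$, and $\partial_a=\sin s\,\partial_s$. For $0\le\eps\le1$ and an increasing function $F$, define
\[
K_\eps(t):=\frac1{\pi\sinh(t+\eps)},\qquad
N_\eps F(a):=\int_0^\infty\log\frac{F(a+t)-F(a)}{F(a)-F(a-t)}\,K_\eps(t)\dd t .
\]
If $a'$ corresponds to $\si$, then $\sin s\dd\si/(\cos\si-\cos s)=\dd a'/\sinh(a-a')$. Pairing the points $a'=a\pm t$ in \eqref{eq:bC}, we get
\[
\eta_f(s)=-N_0F(a)-\frac1\pi\int_0^\infty\log\frac{\cosh(a+t)}{\cosh(a-t)}\frac{\dd t}{\sinh t}.
\]
The last integral vanishes at $a=0$. Its derivative is $\int_0^\infty\frac{2\cosh t\dd t}{\cosh^2a+\sinh^2t}=\frac\pi{\cosh a}$, so it equals $\pi(s-\frac\pi2)$. Consequently, for $f\in\cM$,
\begin{equation}\label{eq:line}
\eta_f(s)=\frac\pi2-s-N_0F(a).
\end{equation}

The unknown will be $p=F''/F'$. For $p\in L^\infty(\R)$, let $F_p(a)=\int_0^a\exp(\int_0^xp)\dd x$ and $N_\eps[p]=N_\eps F_p$. If $|p|\le R$, the logarithm in $N_\eps[p]$ has modulus at most $Rt$. By dominated convergence,
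\begin{equation}\label{eq:cont}
\eps_i\to\eps,\quad p_i\to p\ \text{weak}^*\text{ in }L^\infty\quad\Longrightarrow\quad N_{\eps_i}[p_i]\to N_\eps[p]\ \text{pointwise}.
\end{equation}
Put $\mu_\eps=\int_0^\infty tK_\eps(t)\dd t$, so that $\mu_\eps<\mu_0=\frac\pi4$ for $\eps>0$.

Let $E_tz(a)$ be the mean of a function $z$ over the interval with endpoints $a$ and $a+t$, with respect to $\dd F_p$. Then
\begin{equation}\label{eq:E}
\partial_a\log|F_p(a+t)-F_p(a)|=E_tp,\qquad
(E_tz)'=E_t(z')+E_t(zp)-E_tz\,E_tp .
\end{equation}
Write $C^k_b$ for the functions with bounded continuous derivatives up to order $k$. If $\eps>0$, then $K_\eps$ is integrable and
\begin{equation}\label{eq:N1}
N_\eps[p]'=\int_0^\infty(E_tp-E_{-t}p)\,K_\eps(t)\dd t .
\end{equation}
Hence $p\in C^k_b$ implies $N_\eps[p]\in C^{k+1}_b$ for $k=0,1$.

\begin{lemma}\label{l:key}
Let $0<\eps\le1$ and $p\in C^1_b$ with $|p|\le R$. There is a kernel $W$, depending on $p$ and $\eps$, with $0\le W(a,t)\le C_{\eps,R}(1+|t|^{-1})\e^{-|t|}$, such that the linear operator
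\[
\cL z(a):=\int_\R\big(z(a)-E_tz(a)\big)W(a,t)\dd t
\]
satisfies
\begin{equation}\label{eq:key}
N_\eps[p]-N_\eps[p]''=\mu_\eps p+\cL p .
\end{equation}
Moreover $|\cL\e^{\pm\delta a}|\le C_R\,\delta\,\e^{\pm\delta a}$ for $0<\delta\le\frac12$, with $C_R$ independent of $\eps$.
\end{lemma}

\begin{proof}
Write $K=K_\eps$, $N=N_\eps[p]$ and $F=F_p$. Fix $a$ and put
\[
p_0=p(a),\qquad e(t)=p_0-E_tp(a),\qquad y(t)=\frac{F(a+t)-F(a)}{F'(a)} .
\]
Then $y$ has the sign of $t$, and $y'=1+(p_0-e)y$. Also $|e(t)|\le\min(2R,\|p'\|_\infty|t|)$.

\emph{The second derivative.} Differentiating $E_tp=\frac{F'(a+t)-F'(a)}{F(a+t)-F(a)}$ gives $(\partial_a-\partial_t)E_tp=-e/y$. Thus $\partial_aE_tp=-e'-e/y$, and both terms are bounded. We differentiate \eqref{eq:N1} and integrate by parts in $t$, using $e(0)=0$. This yields
\begin{equation}\label{eq:N2}
-N''(a)=\int_\R e(t)\Big(-K'(|t|)+\frac{K(|t|)}{|y(t)|}\Big)\dd t .
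\end{equation}

\emph{The undifferentiated term.} Let $y_0(t)=\int_0^t\e^{p_0\tau}\dd\tau$ and $D=\log(y_0/y)$. Then $D(t)\to0$ as $t\to0$. Since $y_0'=1+p_0y_0$,
\[
D'=e+\frac1{y_0}-\frac1y=e-cD,\qquad c:=\frac{1-\e^{-D}}{D\,y},
\]
where $c=1/y$ at zeros of $D$. The function $c$ has the sign of $t$. Therefore
\[
D(t)=\int_0^te(\tau)\exp\Big(-\int_\tau^tc\Big)\dd\tau,
\]
and the exponential lies in $(0,1]$ for both signs of $t$. As $y_0(t)/|y_0(-t)|=\e^{p_0t}$, Fubini's theorem gives
\begin{equation}\label{eq:N0}
N(a)=\int_0^\infty\big(p_0t-D(t)+D(-t)\big)K(t)\dd t=\mu_\eps p_0-\int_\R e(t)\,W_1(t)\dd t
\end{equation}
with $0\le W_1(t)\le\int_{|t|}^\infty K$.

\emph{Positivity.} Since $\sinh\le\cosh$, we have $K\le-K'$. Hence $\int_t^\infty K\le K(t)\le-K'(t)$, and
\[
W(a,t):=-K'(|t|)+\frac{K(|t|)}{|y(t)|}-W_1(t)\ge0 .
\]
Adding \eqref{eq:N2} and \eqref{eq:N0} proves \eqref{eq:key}. The upper bound for $W$ follows from $|y(t)|\ge\e^{-R}\min(|t|,1)$.

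\emph{Exponentials.} Put $x(t)=1-\e^{\mp\delta a}E_t(\e^{\pm\delta\,\cdot})(a)$. All constants in this step depend only on $R$. For $|t|\ge1$ we have $W=O(\e^{-|t|})$ and $|x(t)|\le\delta|t|\e^{|t|/2}$. For $|t|\le1$ we have
\[
x(t)=\mp\frac{\delta t}2+O(\delta t^2),\qquad W=W_0(|t|)+O(|t|^{-1}),
\]
where $W_0(t)=-K'(t)+K(t)/t=O(t^{-2})$. The function $tW_0(|t|)$ is odd, and it is integrable because $\eps>0$, so it contributes nothing. Thus $\int xW\dd t=O(\delta)$.
\end{proof}

\begin{lemma}\label{l:exist}
Let $\theta\in C^2_b(\R)$ and $\Gamma=\theta-\theta''$. Suppose that $\Gamma=\theta_\pm+O(\e^{-|a|})$ as $a\to\pm\infty$. Then there are $p\in L^\infty(\R)$ and $C,\delta>0$ such that $N_0[p]=\theta$ and, almost everywhere,
\begin{equation}\label{eq:pb}
\inf\Gamma\le\frac\pi4p\le\sup\Gamma,\qquad\Big|\frac\pi4p(a)-\theta_\pm\Big|\le C\e^{\mp\delta a}.
\end{equation}
\end{lemma}

\begin{proof}
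Fix $0<\eps\le1$, and let $\nu=\frac\pi4-\mu_\eps>0$ and $R=1+\frac4\pi\|\Gamma\|_\infty$. We first solve
\begin{equation}\label{eq:visc}
\nu p+N_\eps[p]=\theta .
\end{equation}
Choose a smooth nondecreasing function $\Pi$ with $\Pi(x)=x$ for $|x|\le R$, $|\Pi|\le R+1$ and $\Pi'\le1$. Consider the map
\[
p\mapsto\Pi(q),\qquad q:=\frac{\theta-N_\eps[p]}\nu .
\]
By \eqref{eq:N1}, for large $\Lambda$ it sends the set $\{|p|\le R+1,\ \operatorname{Lip}p\le\Lambda\}$ into itself. This set is convex and compact for locally uniform convergence, and the map is continuous on it by \eqref{eq:cont}. The Schauder--Tychonoff theorem gives a fixed point $p=\Pi(q)$. Successively we get $q\in C^1_b$, $p\in C^1_b$ and $q\in C^2_b$. By Lemma \ref{l:key},
\begin{equation}\label{eq:q}
\nu(q-q'')+\mu_\eps p+\cL p=\Gamma .
\end{equation}

Suppose that $\sup q>R$, and let $a_i$ maximize $q(a)-a^2/i$. Then $q(a_i)\to\sup q$, $q''(a_i)\le2/i$, and $p(a_i)\to\sup p\ge R$. Moreover
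\[
p(a_i)-E_tp(a_i)\ge-\min\big(\sup p-p(a_i),\,\Lambda|t|\big),
\]
so $\liminf\cL p(a_i)\ge0$ by dominated convergence. Now \eqref{eq:q} gives $\sup\Gamma\ge(\nu+\mu_\eps)R=\frac\pi4R$, a contradiction. In the same way $\inf q\ge-R$. Hence $p=q$ solves \eqref{eq:visc}, and
\[
\cP p=\Gamma,\qquad\text{where }\ \cP z:=\frac\pi4z-\nu z''+\cL z .
\]

By Lemma \ref{l:key} there is $\delta\in(0,\frac12]$, depending only on $R$, such that $\cP\e^{\pm\delta a}\ge\frac\pi8\e^{\pm\delta a}$. Let $z$ be a linear combination of $p$, $1$ and $\e^{\pm\delta a}$ that is bounded above and satisfies $\cP z\le0$. We claim that $z\le0$. Otherwise, for small $\tau>0$, the function $z-\tau\cosh\delta a$ attains a positive maximum. At that point its image under $\cP$ is positive because $W\ge0$, whereas this image is negative everywhere.

We have $\cP1=\frac\pi4$ and $|\Gamma-\theta_\pm|\le C'\e^{\mp\delta a}$ on $\R$. Apply the claim to $\frac\pi4p-\sup\Gamma$, to $\inf\Gamma-\frac\pi4p$, and to the differences of $\frac\pi4p-\theta_\pm$ and its negative with $2C'\e^{\mp\delta a}$. This gives \eqref{eq:pb} with constants independent of $\eps$.

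Finally let $\eps\to0$, so that $\nu\to0$. A weak$^*$ limit point of the solutions satisfies \eqref{eq:pb}, and it solves $N_0[p]=\theta$ by \eqref{eq:cont}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:range}]
Suppose that $w=f-g$ has a positive maximum, necessarily at some $s\in(0,\pi)$. Then $f'(s)=g'(s)$, so $b_f(s,s)=b_g(s,s)$. Also
\begin{equation}\label{eq:touch}
\frac{b_f(\si,s)-b_g(\si,s)}{\cos\si-\cos s}=\frac{w(s)-w(\si)}{2(\cos\si-\cos s)^2}\ge0,
\end{equation}
with strict inequality near $\si=0$. Since $\log b_f-\log b_g$ has the sign of $b_f-b_g$, we get $\eta_f(s)>\eta_g(s)$. This proves (i).

Let $\om\in C^2[0,\pi]$ and put $\theta(a)=\frac\pi2-s-\om(s)$. By \eqref{eq:line}, the equation $\eta_f=\om$ reads $N_0F=\theta$. The function $\theta-\theta''$ is the function $\Gamma$ of the theorem. Both $\theta$ and $\Gamma$ equal $\theta_\pm+O(\e^{-|a|})$ at $\pm\infty$, where
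\[
\theta_-=\frac\pi4\kappa_0,\qquad\theta_+=-\frac\pi4\kappa_\pi .
\]
Condition \eqref{eq:cond} says that $\kappa_0,\kappa_\pi>0$.

Assume \eqref{eq:cond}, and take $p$ from Lemma \ref{l:exist}. By \eqref{eq:pb}, $F_p'(a)$ is asymptotic to a positive multiple of $\e^{\kappa_0a}$ at $-\infty$, and of $\e^{-\kappa_\pi a}$ at $+\infty$. So $F_p$ is bounded, and after an affine normalization it defines $f\in\cM$ with $\eta_f=\om$. Since $F'=f'\sin s$ and $p=(f'\sin s)'/f'$, part (iii) follows.

Conversely, let $f\in\cM$ satisfy $N_0F=\theta$. Put
\[
H(x,t)=\log\big(F(x+t)-F(x)\big)<0,\qquad\Phi(a)=\int_0^\infty K_0(t)\int_{a-t}^aH(x,t)\dd x\dd t .
\]
The integral converges: for fixed $a$ and $x\in[a-t,a]$, the function $H$ is $O(1+|\log t|)$ when $t\le1$ and bounded when $t\ge1$. Since $N_0F(a)=\int_0^\infty(H(a,t)-H(a-t,t))K_0(t)\dd t$, Fubini's theorem gives
\[
\int_A^B\theta=\Phi(B)-\Phi(A).
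\]
As $F$ is bounded, $H(x,t)\to-\infty$ when $|x|\to\infty$, uniformly for $t\le1$. So $\Phi(a)\to-\infty$ as $a\to\pm\infty$. Hence $\int_{-\infty}^0\theta=+\infty$ and $\int_0^\infty\theta=-\infty$. Because $\theta$ approaches its limits exponentially fast, this forces $\theta_->0>\theta_+$, which is \eqref{eq:cond}.
\end{proof}

\subsection{Regularity}

For even functions $v$ and $w$, let $M_vw(\si,s)$ be the mean of $w$ between $s$ and $\si$ with respect to $\e^{v(t)}\sin t\dd t$, and put $A_vw:=\cC M_vw$. With $v=v_f$ we have $b_f=\frac12M_0(\e^v)$, and $\partial_\tau\log M_0(\e^{\tau v})=M_{\tau v}v$. Therefore
\begin{equation}\label{eq:A}
\eta_f=A_0v+\int_0^1(A_{\tau v}-A_0)v\dd\tau,\qquad\psi_f[g]=A_v(g'/f').
\end{equation}
For $\si,s\in[0,\pi]$ we shall use the elementary bounds
\begin{equation}\label{eq:cos}
|\cos\si-\cos s|\ge\frac{|\si-s|}\pi\max_{t\text{ between }s,\si}\sin t,\qquad|\cos\si-\cos s|\ge\frac2{\pi^2}|\si-s|^2 .
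\end{equation}
The first shows that the kernel of $\cC$ in \eqref{eq:bC} is at most $1/|\si-s|$ in modulus.

\begin{lemma}\label{l:A0}
For every noninteger $r>0$, the operator $A_0\colon C^r_e\to C^r_o$ is bounded and onto, and its kernel consists of the constants.
\end{lemma}

\begin{proof}
For $c\in C^r_e$ with zero mean, put $U(s)=\int_0^sc$ and $Sc=c+U\cot s$, so that $Sc\,\sin=(U\sin)'$. The operator $S$ is an isomorphism onto $\{v\in C^r_e:\int_0^\pi v\sin=0\}$, with inverse
\[
c=v-\frac{\cos s}{\sin^2s}\int_0^sv\sin .
\]
Both maps are bounded near $0$, because $U(s)=s\int_0^1c(\tau s)\dd\tau$ and $\int_0^sv\sin=s^2\int_0^1v(\tau s)\frac{\sin\tau s}s\dd\tau$. The same holds near $\pi$. For $c=\cos ks$,
\[
M_0Sc=\frac{\sin k\si\sin\si-\sin ks\sin s}{k(\cos s-\cos\si)}
=\frac1k\Big(\cos ks+2\sum_{i=1}^{k-1}\cos(k-i)s\,\cos i\si+\cos k\si\Big),
\]
and applying $\cC$ gives $\sin ks$. By \eqref{eq:cos}, $A_0$ is bounded from every H\"older space into $L^\infty$. So by approximation $A_0Sc$ is the conjugate function of $c$, for all $c$. Since $A_01=0$, Privalov's theorem finishes the proof.
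\end{proof}

\begin{lemma}\label{l:gain}
Let $r,r'$ be nonintegers with $0<r<r'<r+\gamma/2$, where $\gamma=\min(r,1)$. For $v,w\in C^r_e$,
\[
\|(A_v-A_0)w\|_{C^{r'}}\le C\|w\|_{C^r},
\]
where $C$ depends only on $r$, $r'$ and a bound for $\|v\|_{C^r}$.
\end{lemma}

\begin{proof}
Let $\|w\|_{C^r}=1$, $v_m=V_mv$, $w_m=V_mw$ and $t=|\si-s|$. Put
\[
\Delta=(M_v-M_0)w-(M_{v_m}-M_0)w_m=(M_v-M_0)(w-w_m)+(M_v-M_{v_m})w_m .
\]
The derivative of $M_{v+\tau u}z$ in $\tau$ is a covariance of $u$ and $z$. Hence $|M_{v+u}z-M_vz|$ is at most the product of the oscillations of $u$ and $z$ between $s$ and $\si$. This gives
\begin{equation}\label{eq:D1}
|\Delta|\le Cm^{-r}t^\gamma .
\end{equation}

Next let $z$ be $w-w_m$ or $v-v_m$. It has a periodic primitive $Z$ with $\|Z\|_\infty\le Cm^{-r-1}$. For $u\in C^1$, integration by parts and \eqref{eq:cos} give
\[
|M_0(uz)|\le Cm^{-r-1}\big(\|u\|_\infty/t+\|u'\|_\infty\big).
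\]
We apply this to the two main terms in
\[
\e^vw-\e^{v_m}w_m=\e^{v_m}(w-w_m)+\e^{v_m}w_m(v-v_m)+O(m^{-2r}),
\]
where the derivatives of $\e^{v_m}$ and $\e^{v_m}w_m$ are $O(m^{1-\gamma})$. The resulting estimate also holds with $w=1$ and with $v=0$. Since $M_vw=M_0(\e^vw)/M_0(\e^v)$, we obtain
\begin{equation}\label{eq:D2}
|\Delta|\le Cm^{-r}\big((mt)^{-1}+m^{-\gamma}\big).
\end{equation}
Using \eqref{eq:D1} for $t\le m^{-1/2}$ and \eqref{eq:D2} otherwise, we find $\|\cC\Delta\|_\infty\le Cm^{-r-\gamma/2}$.

The functions $v_m$ and $w_m$ are uniformly bounded polynomials of degree at most $m$ in the cosine. The mean $M_0$ is the average, over $0\le\tau\le1$, of the values at the points where the cosine equals $\tau\cos\si+(1-\tau)\cos s$. For each $\tau$, the corresponding values of $v_m$ and $w_m$ are bounded trigonometric polynomials in $(\si,s)$ of degree at most $m$. By Bernstein's inequality, $(M_{v_m}-M_0)w_m$ has norm $O(m^k)$ in $C^k$ of the torus, for every $k$. So by \eqref{eq:conj},
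\[
\|(A_{v_m}-A_0)w_m\|_{C^k}\le C_km^{k+1}.
\]
Consequently $(A_v-A_0)w$ lies within $Cm^{-r-\gamma/2}+C_km^{k+1}L^{-k}$ of a trigonometric polynomial of degree $L$. Choose $m=\lceil L^\beta\rceil$ with $\beta=r'/(r+\gamma/2)<1$, and then $k$ large. The error becomes $O(L^{-r'})$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:smooth}]
It suffices to prove (i) for finite $r$. By \eqref{eq:A} and Lemmas \ref{l:A0} and \ref{l:gain}, the phase maps $\cS^r$ into $C^r_o$. It is injective by Theorem \ref{t:range}.

Let $\om\in C^r_o$. Then $\om(0)=\om(\pi)=0$, so $\om=\eta_f$ for some $f\in\cM$ with $\kappa_0=\kappa_\pi=2$. By \eqref{eq:pb}, the function $v=v_f$ satisfies
\[
v'(s)\sin s=p-2\cos s=O(\sin^\delta s),
\]
so $v\in C^\delta_e$. Suppose that $v\in C^{r_1}_e$ for a noninteger $r_1<r$, and let $r_2\in(r_1,r]$ be a noninteger with $r_2<r_1+\frac12\min(r_1,1)$. By \eqref{eq:A} and Lemma \ref{l:gain}, $A_0v\in C^{r_2}_o$. By Lemma \ref{l:A0}, $v\in C^{r_2}_e$. After finitely many steps $v\in C^r_e$, that is, $f\in\cS^r$.

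For (ii), let $v=v_f\in C^\infty_e$. By the two lemmas, $A_v\colon C^{1/2}_e\to C^{1/2}_o$ is a compact perturbation of $A_0$, so it is Fredholm of index $1$. Let $A_vw=0$. Subtracting a constant from $w$, we may assume that $g(s)=\int_0^swf'$ vanishes at $\pi$. If $g\ne0$, take $s\in(0,\pi)$ where $g$ attains a nonzero global extremum. As in \eqref{eq:touch}, the integrand of $\cC(b_g/b_f)(s)=A_vw(s)$ has constant sign and is not identically zero, a contradiction.

So the kernel of $A_v$ consists of the constants, and $A_v$ is onto. The iteration used in (i) shows that $w$ is smooth whenever $A_vw$ is. Finally, $g\mapsto g'/f'$ identifies $X$ with $\{w\in C^\infty_e:\int_0^\pi wf'=0\}$, which is a complement of the constants.
\end{proof}

\subsection{Superposition to all orders and the entropy}

\begin{proof}[Proof of Theorem \ref{t:grid}]
For $g=\cos k\si$, the function $b_g$ is a trigonometric polynomial of degree less than $k$, bounded by $k^2/2$. So the linear map $g\mapsto b_g$ is continuous from $C^\infty_e$ to $C^\infty$ of the torus. We expand $\log b_{F_n}$ in powers of $h$ and apply $\cC$. In every $C^m$ norm this gives
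\[
\eta_{F_n}=\sum_{k<\ell}\om_kh^k+O(h^\ell),\qquad\om_0=\eta_{f_0},\qquad\om_k=\psi_{f_0}[f_k]+Q_k\quad(k\ge1),
\]
where $Q_k\in C^\infty_o$ depends only on $f_0,\dots,f_{k-1}$, and $Q_1=0$. By Theorem \ref{t:smooth}, this triangular system is a bijection from $\cS^\infty\times X^{\ell-1}$ onto $(C^\infty_o)^\ell$.

By \eqref{eq:direct}, $s_{j,n}(F_n)$ differs by $O(h^\infty)$ from the solution of $s+h\eta_{F_n}(s)=d_{j,n}$. For large $n$, the left side is an odd diffeomorphism of $\R$ that commutes with translation by $2\pi$. Taylor's formula expands its inverse in powers of $h$, with coefficients $\rho_k\in C^\infty_o$. Here $\rho_k+\om_{k-1}$ is a polynomial in $\om_0,\dots,\om_{k-2}$ and their derivatives; for instance $\rho_1=-\om_0$ and $\rho_2=\om_0\om_0'-\om_1$. This is again a triangular bijection, and (i) follows.

For (ii), let $f_0,f_1,\dots$ correspond to the coefficients of the given grid. They are unique by (i), because the points $d_{j,n}$ become dense. Borel's lemma gives a regular momentary symbol $\tilde F_n$ with these coefficients. By (i),
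\[
\delta_j:=\lambda_j(T_n(\tilde F_n))-\tilde F_n(\xi_{j,n})=O(h^\infty)
\]
uniformly in $j$. We remove these residuals by a correction that the matrix does not see. For large $n$, the $2n+2$ points $0$, $\pi$, $\pm\xi_{j,n}$ are at mutual distance at least $h$ on the circle. With $m=n^2$, let
\[
P(\si)=\cos(2m\si)\Big(\frac{\sin(m\si/2)}{m\sin(\si/2)}\Big)^2 .
\]
Its frequencies satisfy $m<|k|<3m$. Moreover $P(0)=1$, and $P(x-x')=O(n^{-2})$ for distinct points $x,x'$ of our set. Hence the matrix $[P(x-x')]$ is $I+O(1/n)$ in the row-sum norm.

So there is a unique function $u_n=\sum_xc_xP(\cdot-x)$ that vanishes at $0$ and $\pi$ and equals $\delta_j$ at $\pm\xi_{j,n}$. It is even by uniqueness, it is $O(h^\infty)$ in every $C^k$ norm, and $T_n(u_n)=0$. The symbols $F_n=\tilde F_n+u_n$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:entropy}]
All double integrals are over $[0,\pi]^2$. Let $w\in X$, and let $B(\si,s)=B(s,\si)$ be smooth, periodic, and even in each variable. We claim that
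\begin{equation}\label{eq:dual}
\iint b_wB=\pi\int_0^\pi\frac{w(s)}{\sin s}\,\cC B(s)\dd s .
\end{equation}
Restrict the double integral on the right to $|a-a'|>\tau$, in the coordinates of \eqref{eq:line}. The term $B(s,s)$ drops out because $1/\sinh$ is odd. What remains is the absolutely convergent integral of $w(s)B/(\cos\si-\cos s)$ over a symmetric region, and symmetrizing turns the integrand into $b_wB$. Letting $\tau\to0$ proves \eqref{eq:dual}.

Take $w=g-f$. The choice $B=\log b_f$ gives the equality in \eqref{eq:KL}. The choice $B=1$ shows that $\iint b_g$ is the same for all normalized symbols, and its value for $(1-\cos)/2$ is $\pi^2/4$. Pinsker's inequality then gives
\[
\iint b_g\log\frac{b_g}{b_f}\ge\frac2{\pi^2}\Big(\iint|b_w|\Big)^2 .
\]
The choice $B=\cos\si+\cos s$ gives $\pi\int_0^\pi w=\iint b_wB$. Therefore
\[
\|w\|_{L^1}\le\frac1\pi\iint|w(\si)-w(s)|+\Big|\int_0^\pi w\Big|
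\le\frac1\pi\iint|b_w|\big(2|\cos\si-\cos s|+|\cos\si+\cos s|\big)\le\frac4\pi\iint|b_w| ,
\]
which completes the proof of \eqref{eq:KL}. If also $g\in\cS^\infty$, we add \eqref{eq:KL} to the same inequality with $f$ and $g$ exchanged. The result is
\[
\frac14\|f-g\|^2_{L^1}\le\pi\int_0^\pi\frac{(f-g)(\eta_f-\eta_g)}{\sin s}\dd s,
\]
and \eqref{eq:stab} follows.
\end{proof}

\section{Examples and an algorithm proposal}\label{s:ex}

The statements in this section are consequences of the theorems. No numerical experiments are reported.

\medskip\noindent\textbf{Equispaced grids.} For real $\alpha$ and $\beta$, consider
\[
\xi_{j,n}=\frac{(j+\alpha)\pi}{n+1+\alpha+\beta}=d_{j,n}-h\,\om(d_{j,n})+O(h^2),\qquad\om(s)=(\alpha+\beta)s-\alpha\pi .
\]
By Theorem \ref{t:range}, this is the perfect grid of a symbol in $\cM$, up to $o(h)$ on compact subsets of $(0,\pi)$, if and only if $\alpha>-\frac12$ and $\beta>-\frac12$. The symbol is unique, and its extrema at $0$ and $\pi$ have orders $2+4\alpha$ and $2+4\beta$.

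For $\alpha=\beta=0$, the tridiagonal symbol $(1-\cos\si)/2$ is therefore the only one in $\cM$ sampled by $d_{j,n}$ to this accuracy. No symbol in $\cM$ is sampled to this accuracy by the Neumann grid $(j-1)\pi/n$, or by the Neumann--Dirichlet grid $(j-\frac12)\pi/(n+\frac12)$.

\medskip\noindent\textbf{An explicit superposition.} Let $f_0=(1-\cos\si)/2$. The proof of Lemma \ref{l:A0} shows that $g_k(\si)=\frac1{2k}\sin\si\sin k\si$ satisfies $\psi_{f_0}[g_k](s)=\sin ks$. So for any $\sum_kc_k\sin ks\in C^\infty_o$, the perfect grid of $f_0+h\sum_kc_kg_k$ is
\[
d_{j,n}-h^2\sum_kc_k\sin(kd_{j,n})+O(h^3).
\]

\subsection{Recovering the symbol by convex minimization}

Let $\om\in C^\infty_o$, and let $f\in\cS^\infty$ be the symbol with phase $\om$. The cosine polynomials of degree at most $m$ that are nondecreasing on $[0,\pi]$, with $g(0)=0$ and $g(\pi)=1$, form a compact convex set. On this set $J_\om$ is continuous and strictly convex. Let $f^{[m]}$ be its minimizer there, which is computed from $\om$ alone, without forming any Toeplitz matrix. Then
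\[
\|f^{[m]}-f\|_{C^k}=O(m^{-\ell})\qquad\text{for all }k,\ell .
\]

Indeed, let $g$ be the affine normalization of $V_mf$. For large $m$ it belongs to the set, and $\|b_g-b_f\|_\infty=O(m^{-\infty})$. By \eqref{eq:KL} and the inequality $\log x\le x-1$,
\[
\frac18\|f^{[m]}-f\|^2_{L^1}\le J_\om(g)-J_\om(f)\le\iint\frac{(b_g-b_f)^2}{b_f}=O(m^{-\infty}).
\]
The inequalities of Nikolskii and Bernstein, applied to $f^{[m]}-g$, give the bound in $C^k$.

\section{Conclusions, Perspectives, and Open Problems}\label{s:end}

For smooth symmetric simple-loop symbols, the perfect grid and the normalized symbol carry the same information. The leading symbol corresponds bijectively to the first correction of the grid, and each superposed term to one further correction. In particular, the grid coefficients obey no relation other than being smooth, odd and periodic. For the wider class $\cM$, the only obstruction for a $C^2$ phase is the pair of endpoint conditions \eqref{eq:cond}.

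The following questions remain open.
\begin{itemize}
\item Our existence proof uses two derivatives of $\om$. Does Theorem \ref{t:smooth}(i) have an analogue for every noninteger $r>0$? Which bounded measurable functions are phases?
\item Is the symbol real analytic whenever its phase is an analytic odd periodic function?
\item For simple-loop symbols that are not even, the translation invariance in \eqref{eq:line} is lost. If the level sets of the symbol are fixed, which phases occur?
\item Is there an analogue of Theorem \ref{t:grid} for degenerate leading symbols, whose grids need not be regular near the endpoints \cite{BBGM18}?
\end{itemize}

\end{document}
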